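\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Lt}{\Lambda_\vartheta}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf A short proof of consistency in transformation boundary regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For regression models with one-sided errors, Neumeyer, Selk and Tillier estimate a transformation of the response by minimizing the dependence between residuals and covariates. We give a short proof of their consistency theorem that covers random and fixed design at once. It replaces empirical process theory by a union bound and the Glivenko--Cantelli theorem on the real line. The original proof tacitly uses an equicontinuity assumption slightly outside the set on which it is imposed. We make a weaker form of this requirement explicit, and show by a counterexample that the theorem is false if it is omitted.
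\end{abstract}

\section{Introduction}

Many procedures in regression require errors that are independent of the covariates, and a transformation of the response can help to achieve this. The transformation is usually chosen from a parametric family, such as those of Box and Cox (1964) or Yeo and Johnson (2000). Estimation by minimizing a distance from independence goes back to Manski (1983); see also Brown and Wegkamp (2002). Linton, Sperlich and Van Keilegom (2008) applied it to transformations in mean regression. In boundary regression the errors are one-sided, and the regression function is the upper edge of the data. Uniform rates for estimating this edge were obtained by Drees, Neumeyer and Selk (2019) and by Selk, Tillier and Marigliano (2020).

Neumeyer, Selk and Tillier (2018), henceforth NST, introduced a minimum distance estimator of the transformation in boundary regression. Their main result, Theorem 4.1, is its consistency, and theirs is the only proof known to us. It runs through ten lemmas. The Arzel\`a--Ascoli theorem provides brackets for two classes of transformations, and these are combined with two further partitions into brackets for the residual indicators. For random design NST then apply a Glivenko--Cantelli theorem for function classes, and they control the number of covariates in shrinking windows by a uniform limit theorem from Pollard (1984). For fixed design they repeat the construction and add a Riemann sum approximation.

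Our proof starts from the fact that a residual lies below a given level exactly when the true error lies below a certain threshold. On a short interval of covariate values these thresholds are nearly equal. Replacing them by the smallest and the largest one leaves an ordinary empirical distribution function of the true errors. As this converges uniformly, it does not matter that the thresholds depend on the data and on the parameter. Thus no class of transformations has to be covered, and one argument serves for both designs.

Deriving uniform convergence from small oscillation on the cells of a partition is a classical idea; see Ranga Rao (1962) and Billingsley and Tops{\o}e (1967). From NST we keep the standard reduction to uniform convergence of the criterion, and the device of sorting the errors by their covariates. Our union bound is a variant of those in Drees et al.\ (2019) and NST.

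Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem and explains a correction that its assumptions require. The complete proof is in appendix A. Appendix B, which the proof does not use, shows that a correction is unavoidable.

\section{Model}

Let $\{\Lt\mid\vt\in\Theta\}$ be a family of strictly increasing continuous transformations, indexed by a subset $\Theta$ of a normed space. For the true parameter $\vt_0$ write $\Lambda_0=\Lambda_{\vt_0}$. The observations satisfy
\begin{equation}\label{model}
\Lambda_0(Y_i)=h_0(X_i)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with covariates in $[0,1]$. The distribution function (cdf) $F_0$ of the errors satisfies $F_0(0)=1$ and $F_0(-\delta)<1$ for every $\delta>0$. The upper boundary curve of the responses $\Lt(Y_i)$ is then
$$h_\vt=T_\vt\circ h_0,\qquad\text{where } T_\vt=\Lt\circ\Lambda_0^{-1}.$$
Throughout, $\mu$ is a probability measure on $[0,1]$ with cdf $F_X$ and with a continuous density $f_X$ that is bounded away from zero. The assumptions carry the same labels as in NST.

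\subsection{The random design case}

\begin{itemize}
\item[\bf(A1)] The errors are iid with cdf $F_0$ and independent of $(X_1,\dots,X_n)$.
\item[\bf(A2)] The covariates are iid with law $\mu$.
\end{itemize}

\subsection{The fixed design case}

Here the observations form a triangular array. We write $X_i=x_{i,n}$ and suppress the index $n$ in $Y_i$ and $\eps_i$, so that all later formulas apply to both designs.
\begin{itemize}
\item[\bf(A1$'$)] For each $n$ the errors are iid with cdf $F_0$.
\item[\bf(A2$''$)] The points $0=x_{0,n}<x_{1,n}<\dots<x_{n,n}<x_{n+1,n}=1$ are nonrandom, and
$$\max_{1\le i\le n+1}\big|F_X(x_{i,n})-F_X(x_{i-1,n})-1/n\big|=o(1/n).$$
\end{itemize}

\section{Estimating the transformation}

Given bandwidths $a_n,b_n>0$ and a kernel $K$, the curve $h_\vt$ is estimated by a local maximum, which is then smoothed:
$$\tilde h_\vt(x)=\max_{j:\,|X_j-x|\le b_n}\Lt(Y_j),\qquad
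\hat h_\vt(x)=\frac{\sum_{j=1}^n\tilde h_\vt(X_j)K\big(\frac{x-X_j}{a_n}\big)}{\sum_{j=1}^nK\big(\frac{x-X_j}{a_n}\big)}.$$
Only the values at $X_1,\dots,X_n$ are needed. Should the denominator vanish, we put $\hat h_\vt(X_i)=\tilde h_\vt(X_i)$. By monotonicity, $\tilde h_\vt=T_\vt\circ\tilde h_0$ with $\tilde h_0=\tilde h_{\vt_0}$. We assume the following.
\begin{itemize}
\item[\bf(A3)] $h_0:[0,1]\to\mathbb R$ is continuous.
\item[\bf(A4)] $b_n\to0$ and $nb_n/\log n\to\infty$.
\end{itemize}

Let $\hat F_{X,n}$ be the empirical cdf of the covariates. The dependence between residuals and covariates is measured by
$$G_{n,\vt}(y,s)=\frac1n\sum_{i=1}^nI\{\Lt(Y_i)-\hat h_\vt(X_i)\le y\}\big(I\{X_i\le s\}-\hat F_{X,n}(s)\big).$$
To describe its limit, put
$$t_\vt(z,x)=\Lambda_0\big(\Lt^{-1}(z+h_\vt(x))\big)-h_0(x),\qquad p_\vt(z,x)=F_0(t_\vt(z,x)).$$
The values of $t_\vt$ are the thresholds mentioned in the introduction, since
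\begin{equation}\label{threshold}
\Lt(Y_i)-h_\vt(X_i)\le z\quad\Longleftrightarrow\quad\eps_i\le t_\vt(z,X_i).
\end{equation}
The population version of $G_{n,\vt}$ is therefore
$$G_\vt(y,s)=\int p_\vt(y,x)\big(I\{x\le s\}-F_X(s)\big)\,\mu(dx).$$
Set $M_n(\vt)=\|G_{n,\vt}\|$ and $M(\vt)=\|G_\vt\|$, where $\|\cdot\|$ is any semi-norm of the following kind.
\begin{itemize}
\item[\bf(N1)] There are $c>0$ and a compact interval $C=[c_1,c_2]$ such that $\|\Gamma\|\le c\sup_{y\in C,\,s\in[0,1]}|\Gamma(y,s)|$ for all measurable $\Gamma$.
\end{itemize}
We have $M(\vt_0)=0$, because $p_{\vt_0}(y,x)=F_0(y)$. The estimator $\hat\vt$ is a minimizer of $M_n$ or, more generally, any estimator with
\begin{equation}\label{estimator}
M_n(\hat\vt)\le\inf_{\vt\in\Theta}M_n(\vt)+o_P(1).
\end{equation}

\section{Main result}

The remaining assumptions of NST are as follows. In (B4) and (B5), $C_\tau=[c_1-\tau,c_2+\tau]$ for some $\tau>0$, and the inverses are understood to exist at the points in question.

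\begin{itemize}
\item[\bf(B1)] $\inf_{\|\vt-\vt_0\|>\delta}M(\vt)>0$ for every $\delta>0$.
\item[\bf(B2)] Each $\Lt:\mathbb R\to\mathbb R$ is continuous and strictly increasing.
\item[\bf(B3)] The restrictions of the maps $\Lt$ to the compact interval $S=\Lambda_0^{-1}(h_0([0,1]))$ are uniformly equicontinuous.
\item[\bf(B4)] The restrictions of the maps $\Lambda_0\circ\Lt^{-1}$ to $\tilde S=\{z+h_\vt(x)\mid z\in C_\tau,\ x\in[0,1],\ \vt\in\Theta\}$ are uniformly equicontinuous.
\item[\bf(B5)] The restriction of $F_0$ to $\tilde C=\{t_\vt(z,x)\mid z\in C_\tau,\ x\in[0,1],\ \vt\in\Theta\}$ is uniformly continuous.
\item[\bf(B6)] $K$ is a density that vanishes outside $[-1,1]$, and $a_n\to0$.
\end{itemize}

Two comments relate this list to the original one.

\begin{itemize}
\item NST also require pointwise boundedness in (B3) and (B4), as well as $na_n\to\infty$. We need neither. (Their conditions on $a_n$ are stated with the definition of $\hat h_\vt$; their (B6) writes $b_n$ for this bandwidth.)

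\item In the proof of their Lemma 4.2, NST apply (B3) at the points $\Lambda_0^{-1}(\tilde h_0(x))$. These can lie below $\min S$, where (B3) says nothing. Their proof thus reads (B3) as including part (a) of the following condition. For us either part suffices.
\end{itemize}

\begin{itemize}
\item[\bf(E)] At least one of the following holds:
\begin{itemize}
\item[(a)] $\sup_{\vt\in\Theta}\big(\Lt(\min S)-\Lt(\min S-\delta)\big)\to0$ as $\delta\searrow0$;
\item[(b)] the set where $h_0$ attains its minimum has Lebesgue measure zero.
\end{itemize}
\end{itemize}

Part (a) is automatic if $\Theta$ is compact and $\Lt(y)$ is jointly continuous in $(\vt,y)$, as for the Yeo--Johnson family with $\Theta=[0,2]$. Condition (E) cannot be omitted: appendix B gives a model that satisfies every assumption of NST's Theorem 4.1, read literally, and in which consistency fails.

\begin{theo}\label{theo}
{\bf(i).} (Random design.) Suppose that model \eqref{model} satisfies (A1)--(A4), (N1), (B1)--(B6) and (E). Then
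$$\sup_{\vt\in\Theta}|M_n(\vt)-M(\vt)|=o_P(1)\qquad\text{and}\qquad\hat\vt-\vt_0=o_P(1).$$
{\bf(ii).} (Fixed design.) The same holds with (A1$'$) and (A2$''$) in place of (A1) and (A2).
\end{theo}

The theorem is proved in section \ref{proof-theo} from two lemmas, which are proved in sections \ref{proof-boundary} and \ref{proof-gc}. The first says that the estimation error
$$d_{i,\vt}=\hat h_\vt(X_i)-h_\vt(X_i)$$
is small at most of the design points.

\begin{lemma}\label{boundary}
In either case of Theorem \ref{theo}, for every $\eta>0$,
$$B_n(\eta):=\frac1n\,\#\Big\{i:\sup_{\vt\in\Theta}|d_{i,\vt}|>\eta\Big\}=o_P(1).$$
\end{lemma}

The second involves neither transformations nor estimators.

\begin{lemma}\label{gc}
In either case of Theorem \ref{theo},
$$D_n:=\sup_{t,J}\Big|\frac1n\sum_{i=1}^nI\{\eps_i\le t,\ X_i\in J\}-F_0(t)\mu(J)\Big|=o_P(1),$$
where the supremum is over all $t\in\mathbb R$ and all intervals $J\subset[0,1]$.
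\end{lemma}

\begin{rem}
Condition (E) enters only through Lemma \ref{boundary}. The conclusion of that lemma is weaker than $\sup_\vt\|\hat h_\vt-h_\vt\|_\infty=o_P(1)$, on which the argument of NST rests. Hence our proof applies whenever theirs does. It also applies without change if $\tilde h_\vt$ is used in place of $\hat h_\vt$.
\end{rem}

\appendix

\section{Proofs of asymptotic results for both designs}

Probabilities are outer probabilities where a supremum over $\Theta$ is not measurable. Let $\mu_n=\frac1n\sum_{i=1}^n\PP(X_i\in\cdot\,)$. Both designs have the following properties.
\begin{itemize}
\item[(D1)] $\|\hat F_{X,n}-F_X\|_\infty=o_P(1)$, and $\mu_n\to\mu$ weakly.
\item[(D2)] There is $\kappa>0$ such that, for large $n$, every interval $J\subset[0,1]$ of length at least $b_n/2$ has $\mu_n(J)\ge\kappa b_n$.
\end{itemize}
For random design they follow from the Glivenko--Cantelli theorem, $\mu_n=\mu$ and $\inf f_X>0$. For fixed design, $\mu_n$ has cdf $\hat F_{X,n}$. Summation in (A2$''$) gives $\max_{0\le i\le n+1}|F_X(x_{i,n})-i/n|\to0$, and (D1) follows by monotonicity of $F_X$. Since $\inf f_X>0$, the gaps $x_{i,n}-x_{i-1,n}$ are uniformly $O(1/n)$, which gives (D2) because $nb_n\to\infty$.

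\subsection{Proof of Lemma \ref{boundary}}\label{proof-boundary}

Fix $\delta>0$ and let $q=1-F_0(-\delta)>0$. Cut $[0,1]$ into $N=\lceil1/b_n\rceil$ intervals $J$ of equal length. Let $E_n$ be the event that each of them contains some $X_l$ with $\eps_l>-\delta$. By independence, (D2) and (A4), for large $n$,
\begin{equation}\label{union}
\PP(E_n^c)\le\sum_J\prod_{l=1}^n\big(1-q\,\PP(X_l\in J)\big)\le Ne^{-q\kappa nb_n}\longrightarrow0.
\end{equation}

Let $n$ be so large that $|h_0(x)-h_0(x')|\le\delta$ whenever $|x-x'|\le a_n+b_n$. Each window $[X_j-b_n,X_j+b_n]$ contains one of the $N$ intervals, and the errors are nonpositive. So on $E_n$,
$$|\tilde h_0(X_j)-h_0(X_i)|\le2\delta\quad\text{and}\quad\tilde h_0(X_j)\le\max h_0\qquad\text{if }|X_j-X_i|\le a_n.$$
As $\hat h_\vt(X_i)$ is a convex combination of the corresponding values $T_\vt(\tilde h_0(X_j))$,
\begin{equation}\label{convex}
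|d_{i,\vt}|\le\max_{j:\,|X_j-X_i|\le a_n}\big|T_\vt(\tilde h_0(X_j))-T_\vt(h_0(X_i))\big|.
\end{equation}
By (B3) and continuity of $\Lambda_0^{-1}$, every sufficiently small $\delta$ satisfies
\begin{equation}\label{equi}
\sup_{\vt\in\Theta}|T_\vt(u)-T_\vt(v)|\le\eta\qquad\text{for }u,v\in[\min h_0,\max h_0],\ |u-v|\le2\delta.
\end{equation}

Under (E)(a), for small $\delta$, \eqref{equi} even holds on $[\min h_0-2\delta,\max h_0]$. Then \eqref{convex} gives $B_n(\eta)=0$ on $E_n$.

Under (E)(b), consider the closed set $A_\delta=\{x\mid h_0(x)\le\min h_0+2\delta\}$. On $E_n$, by \eqref{convex} and \eqref{equi}, only indices with $X_i\in A_\delta$ contribute to $B_n(\eta)$. Markov's inequality and the weak convergence in (D1) give, for every $\gamma>0$,
$$\limsup_n\PP(B_n(\eta)>\gamma)\le\limsup_n\mu_n(A_\delta)/\gamma\le\mu(A_\delta)/\gamma,$$
and $\mu(A_\delta)\to0$ as $\delta\searrow0$. \hfill$\Box$

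\subsection{Proof of Lemma \ref{gc}}\label{proof-gc}

Renumber the observations so that $X_1\le\dots\le X_n$. The errors are independent of the covariates, so they remain iid with cdf $F_0$. Put $V_k=\sup_t|\sum_{i\le k}(I\{\eps_i\le t\}-F_0(t))|$. The indices with $X_i\in J$ are consecutive, whence
$$D_n\le\frac2n\max_{k\le n}V_k+2\|\hat F_{X,n}-F_X\|_\infty.$$
The law of the first term is unchanged if the errors are taken from one infinite iid sequence. For such a sequence the Glivenko--Cantelli theorem states that $V_k=o(k)$ almost surely, and hence $\max_{k\le n}V_k=o(n)$ almost surely. The second term is $o_P(1)$ by (D1). \hfill$\Box$

\subsection{Proof of Theorem \ref{theo}}\label{proof-theo}

The curves $h_\vt$ are uniformly equicontinuous by (A3) and (B3). By (B4) so are the functions $t_\vt$ on $C_\tau\times[0,1]$, and by (B5) so are the $p_\vt$. That is, there are numbers $\omega_m\to0$ such that on $C_\tau\times[0,1]$, for all $\vt$,
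\begin{equation}\label{modulus}
|p_\vt(z,x)-p_\vt(z',x')|\le\omega_m\qquad\text{if }|z-z'|\le1/m,\ |x-x'|\le1/m.
\end{equation}

Fix an integer $m\ge1/\tau$, and let $\vt\in\Theta$, $y\in C$ and $s\in[0,1]$. We compare
$$H_n(s)=\frac1n\sum_{i=1}^nI\{\Lt(Y_i)-\hat h_\vt(X_i)\le y,\ X_i\le s\}\quad\text{with}\quad H(s)=\int_0^sp_\vt(y,x)\,\mu(dx).$$
Put $t_i=t_\vt(y+d_{i,\vt},X_i)$ if $|d_{i,\vt}|\le1/m$, and $t_i=t_\vt(y,X_i)$ otherwise. By \eqref{threshold}, $H_n(s)$ differs from $\frac1n\sum_iI\{\eps_i\le t_i,\ X_i\le s\}$ by at most $B_n(1/m)$.

Partition $[0,s]$ into at most $m$ intervals of length at most $1/m$. For one such interval $J$, let $t^-$ and $t^+$ be the smallest and the largest $t_i$ with $X_i\in J$. (If $J$ contains no $X_i$, let both be $t_\vt(y,x')$ for some $x'\in J$.) By the definition of $D_n$,
$$F_0(t^-)\mu(J)-D_n\le\frac1n\sum_{i=1}^nI\{\eps_i\le t_i,\ X_i\in J\}\le F_0(t^+)\mu(J)+D_n.$$
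By \eqref{modulus}, $|F_0(t^\pm)-p_\vt(y,x)|\le\omega_m$ for every $x\in J$. So the middle term is within $D_n+\omega_m\mu(J)$ of $\int_Jp_\vt(y,x)\,\mu(dx)$. Summing over $J$ gives
$$|H_n(s)-H(s)|\le B_n(1/m)+mD_n+\omega_m,$$
and the right-hand side does not depend on $\vt$, $y$ or $s$.

Now $G_{n,\vt}(y,s)=H_n(s)-H_n(1)\hat F_{X,n}(s)$ and $G_\vt(y,s)=H(s)-H(1)F_X(s)$. All factors lie in $[0,1]$, and letting $t\to\infty$ in the definition of $D_n$ shows $\|\hat F_{X,n}-F_X\|_\infty\le D_n$. Thus (N1) yields
$$R_n:=\sup_{\vt\in\Theta}|M_n(\vt)-M(\vt)|\le3c\,\big(B_n(1/m)+mD_n+\omega_m\big).$$
Let $n\to\infty$ and then $m\to\infty$. Lemmas \ref{boundary} and \ref{gc} give $R_n=o_P(1)$. Finally, by \eqref{estimator} and $M(\vt_0)=0$,
$$M(\hat\vt)\le M_n(\hat\vt)+R_n\le M_n(\vt_0)+R_n+o_P(1)\le2R_n+o_P(1)=o_P(1),$$
and (B1) implies $\hat\vt-\vt_0=o_P(1)$. \hfill$\Box$

\section{Inconsistency without condition (E)}

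Let $\mu$ be uniform on $[0,1]$, with $x_{i,n}=i/(n+1)$ for fixed design. Let the errors be uniform on $[-1,0]$, let $K$ be the uniform density on $[-1,1]$, and take $a_n=b_n=n^{-1/3}$. Put $\Theta=\{0,1,2,\dots\}$, $\vt_0=0$, $C=[-1,1]$ and
$$h_0(x)=\min\{2,\max\{0,6x-2\}\},\qquad
\Lambda_k(y)=\begin{cases}y,&y\ge0,\\ y+\max\{ky,-1\},&y<0,\end{cases}$$
$$\|\Gamma\|=\big|\Gamma(-\tfrac12,\tfrac14)+\Gamma(-\tfrac12,\tfrac34)\big|.$$
Thus $h_0=0$ on $[0,\frac13]$ and $h_0=2$ on $[\frac23,1]$. Every $\Lambda_k$ is the identity on $S=[0,2]$, every $\Lambda_k^{-1}$ is $1$-Lipschitz and fixes $0$, and $F_0$ is Lipschitz. So (B3)--(B5) hold, including the pointwise boundedness required by NST. Moreover, $p_k(-\frac12,x)$ equals $1-\frac1{2k+2}$ for $x\le\frac14$ and $\frac12$ for $x>\frac34$. Hence
$$M(k)=\frac14\Big(\frac12-\frac1{2k+2}\Big)\ge\frac1{16}\qquad\text{for }k\ge1,$$
which is (B1). The other assumptions of NST's Theorem 4.1 are immediate.

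Let $w_i=I\{X_i\le\frac14\}-I\{X_i>\frac34\}$ and $I_i(k)=I\{\Lambda_k(Y_i)-\hat h_k(X_i)\le-\frac12\}$, with sample means $\bar w$ and $\bar I(k)$. Then
$$M_n(k)=|W_n(k)-\bar w\,\bar I(k)|,\qquad W_n(k)=\frac1n\sum_{i=1}^nw_iI_i(k).$$
Minimizers exist, since $M_n$ takes finitely many values.

Given the sample, choose $k\ge1$ so large that no $Y_i$ lies in $(-1/k,0)$. Then $\Lambda_k(Y_i)=Y_i-I\{Y_i<0\}$ for all $i$. Passing from the parameter $0$ to $k$ therefore lowers the $i$th residual by
$$r_i=I\{Y_i<0\}-\big(\text{mean of }I\{\tilde h_0(X_j)<0\}\text{ over }|X_j-X_i|\le a_n\big).$$
We have $r_i\ge0$, because $\tilde h_0(X_j)\ge Y_i$ for these $j$. If $w_i\ne0$ and $2b_n\le\frac1{12}$, all responses involved almost surely have the same sign, so $r_i=0$. Hence, for large $n$, almost surely
$$W_n(k)=W_n(0)\qquad\text{and}\qquad I_i(k)\ge I_i(0)\ \text{ for all }i.$$

\noindent{\bf Fixed design.} For even $n$ we have $\bar w=0$ by symmetry, so $M_n(k)=M_n(0)$. Thus for all large even $n$ there is almost surely an exact minimizer $\hat\vt\ge1$, and this choice is inconsistent.

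\medskip

\noindent{\bf Random design.} Here every choice of minimizer is inconsistent. The bound \eqref{union} still tends to zero for $\delta=q=n^{-3/5}$. On the corresponding event $E_n$, for large $n$, we have $|d_{i,0}|\le n^{-3/5}$ whenever $w_i\ne0$. The expected number of errors within $n^{-3/5}$ of $-\frac12$ is at most $2n^{2/5}$. Therefore
$$W_n(0)=\frac1n\sum_{i=1}^nw_iI\{\eps_i\le-\tfrac12\}+o_P(n^{-1/2}).$$
By the central limit theorem, $\sqrt n\,(W_n(0),\bar w)$ has a centered normal limit with variances $\frac14,\frac12$ and covariance $\frac14$. This limit is nondegenerate, so $\PP(W_n(0)>\bar w>0)$ tends to some $\rho>0$.

With probability tending to one, some observation has $h_0(X_i)\in(\frac18,\frac14)$ and $\eps_i\in(-\frac38,-\frac14)$, so that $Y_i<0$. On $E_n$ the values $\tilde h_0(X_j)$ with $|X_j-X_i|\le a_n$ equal $h_0(X_i)+o(1)$, uniformly. For large $n$ this observation thus has $I_i(0)=0$, $r_i=1$ and $I_i(k)=1$, whence $\bar I(k)>\bar I(0)$. If also $W_n(0)>\bar w>0$, then
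$$M_n(k)=W_n(0)-\bar w\,\bar I(k)<W_n(0)-\bar w\,\bar I(0)=M_n(0).$$
So every exact minimizer satisfies $\liminf_n\PP(\hat\vt\ge1)\ge\rho>0$. \hfill$\Box$

\section*{References}

\begin{description}

\item Billingsley, P. and Tops{\o}e, F. (1967). Uniformity in weak convergence. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{7}, 1--16.

\item Box, G.E.P. and Cox, D.R. (1964). An analysis of transformations. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{26}, 211--252.

\item Brown, D.J. and Wegkamp, M.H. (2002). Weighted minimum mean-square distance from independence estimation. \textit{Econometrica} \textbf{70}, 2035--2051.

\item Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. \textit{Bernoulli} \textbf{25}, 424--463. arXiv:1408.3979.

\item Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. \textit{Ann. Statist.} \textbf{36}, 686--718.

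\item Manski, C.F. (1983). Closest empirical distribution estimation. \textit{Econometrica} \textbf{51}, 305--319.

\item Neumeyer, N., Selk, L. and Tillier, C. (2018). Semi-parametric transformation boundary regression models. arXiv:1804.05783. All statements about this paper refer to the arXiv version dated January 31, 2019.

\item Pollard, D. (1984). \textit{Convergence of Stochastic Processes}. Springer, New York.

\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \textit{Ann. Math. Statist.} \textbf{33}, 659--680.

\item Selk, L., Tillier, C. and Marigliano, O. (2020). Multivariate boundary regression models. arXiv:2004.09881.

\item Yeo, I.-K. and Johnson, R.A. (2000). A new family of power transformations to improve normality or symmetry. \textit{Biometrika} \textbf{87}, 954--959.

\end{description}

\end{document}
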